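# A Polynomial-Time Approximation Scheme for Multiechelon Lot Sizing with Intermediate Demands and Bounded Setup Cost Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncapacitated lot sizing in a serial system with external demand at every echelon ($m$-ULS), where the number of echelons is part of the input. We give a polynomial-time approximation scheme under one assumption: within each echelon, the setup costs of any two periods differ by at most a constant factor. Setup costs of different echelons may be unrelated. Demands, unit order costs, and holding costs may be arbitrary nonnegative time-varying data, and backlogging may be allowed. We also show that the problem is strongly NP-hard when all setup costs equal one, so no fully polynomial scheme exists for this class unless P = NP. For unrestricted setup costs, the algorithm has an additive guarantee. The proof shows that a few extra setups make any plan decomposable by a dynamic program that tracks a bounded number of supply paths, regardless of the number of echelons.

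*Subject classifications:* lot sizing; multiechelon; approximation schemes; fixed-charge networks; dynamic programming.

## 1. Introduction

In many serial supply chains, each stage both supplies the next stage and serves its own customers. A plant sells components as spare parts, for instance, and a central warehouse fills online orders. A plan for such a system must decide which demands share a setup at each stage, and this decision changes the unit cost of everything downstream. We ask whether near-optimal plans can be computed in time polynomial in both the number of echelons $m$ and the number of periods $n$.

Wagner and Whitin (1958) solve the case of one echelon. When only the last echelon has demand, Zangwill (1969) gives an algorithm that is polynomial in $m$ and $n$, and Love (1972) identifies cost conditions under which nested schedules are optimal. Levi et al. (2006) give a 2-approximation for an assembly model with demand for the end product.

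Zhang et al. (2012) study the serial problem with intermediate demands, $m$-ULS. They solve 2-ULS in $O(n^4)$ time, derive valid inequalities for every $m$, and compare several formulations. He et al. (2015) and Ahmed et al. (2016) classify concave-cost flow problems on grids. Zhao and Zhang (2020) prove that multiechelon lot sizing with intermediate demands is NP-hard, and they give algorithms that are polynomial when the number of echelons with demand is fixed. The exponent of $n$ in these algorithms grows with that number.

Known approximation results for directed network design give weaker guarantees than we seek, or apply to narrower cost structures. Ghuge and Nagarajan (2018) obtain a polylogarithmic ratio for single-source fixed-charge flows in quasi-polynomial time. On planar networks, Friggstad and Mousavi (2023) obtain a logarithmic ratio when there are no variable costs. Chekuri and Jain (2026) and Hershkowitz et al. (2026) give polylogarithmic bicriteria guarantees under path length constraints. Lu and Ruan (2000) give an approximation scheme for rectilinear Steiner arborescences, which have geometric fixed costs and no variable costs. We are not aware of a published constant-factor polynomial-time algorithm for $m$-ULS with general unit costs, even when all setup costs are equal.

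Our main result is the following. Suppose that any two setup costs *of the same echelon* are within a factor $\rho$. Then a plan of cost at most $1+\varepsilon$ times the optimum can be found in time $(L\rho/\varepsilon)^{O(\rho/\varepsilon)}$, where $L$ is the input length. Stationary setup costs have $\rho=1$, and the setup costs generated in §5.2 of Zhang et al. (2012) have $\rho\le 2$. We do not assume nonspeculative costs, holding costs that increase downstream, or nested schedules. The demands and unit costs may be exponentially large.

The proof builds on three earlier ideas. Separators made of tree paths come from Lipton and Tarjan (1979) and Thorup (2004), and Friggstad and Mousavi (2023) buy such separators to split a directed instance. Enumerating separators made of shortest paths is used by Marx and Pilipczuk (2015). Charging a cut to many solution edges on both of its sides is due to Mitchell (1999). The difficulty here is that rerouting flow along a purchased separator can raise its unit cost. We construct separators that never do so. We also choose their length separately for each subproblem, so that their cost does not accumulate over the levels of the recursion.

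In §2, we give the dynamic program. In §3, we show that it contains a near-optimal solution. In §4, we derive the approximation scheme, and in §5 we prove strong NP-hardness for unit setup costs.

### 1.1. Mathematical Model

Write $[a,b]=\{a,\dots,b\}$. For echelon $i\in[1,m]$ and period $t\in[1,n]$, the data are the demand $d^i_t$, the setup cost $f^i_t$, and the unit order, holding, and backlogging costs $c^i_t$, $h^i_t$, and $g^i_t$. All data are nonnegative integers, and $D$ is the total demand. With order, setup, stock, and backlog variables $x,y,s,r$, the problem is

$$
\begin{aligned}
\min\ & \sum_{i=1}^m\sum_{t=1}^n \big(f^i_ty^i_t+c^i_tx^i_t+h^i_ts^i_t+g^i_tr^i_t\big)\\
\text{s.t. }& s^i_{t-1}-r^i_{t-1}+x^i_t=d^i_t+x^{i+1}_t+s^i_t-r^i_t && i\in[1,m],\ t\in[1,n],\\
& 0\le x^i_t\le Dy^i_t,\quad s^i_t,r^i_t\ge 0,\quad y^i_t\in\{0,1\} && i\in[1,m],\ t\in[1,n],
\end{aligned}
\tag{1}
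$$

where $x^{m+1}_t=0$ and $s^i_0=r^i_0=s^i_n=r^i_n=0$. Any of the variables $x,s,r$ can be prohibited by a large unit cost, as made precise in §4. Prohibiting all backlogs gives the model of Zhang et al. (2012). We assume that echelon $m$ has a positive demand, because otherwise it can be deleted.

We represent (1) on a grid with $2m$ rows and $n$ columns, with echelon 1 at the top. In column $t$, row $2i-1$ holds an *order node* with setup cost $f^i_t$, and row $2i$ holds a *stock node* with demand $d^i_t$. Both nodes belong to echelon $i$. Let $V$ be the node set, and let $d_v$ be the demand of $v$, which is zero for order nodes. The arcs are as follows.

- Each order node has an arc of length $c^i_t$ to the stock node below it.
- Each stock node outside echelon $m$ has an arc of length 0 to the order node below it.
- The stock nodes of echelon $i$ in periods $t$ and $t+1$ are joined by a forward arc of length $h^i_t$ and a backward arc of length $g^i_t$.

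Let $\delta(u,v)$ denote directed distance, and let $U$ be the sum of all arc lengths.

A *plan* is a set $Y$ of order nodes, called *open*, with at least one in each echelon. Let $Y_i$ be its part in echelon $i$, and let $f(Y)$ be its total setup cost. The *price* $\pi_Y(v)$ is the least length of a path to $v$ that starts in $Y_1$ and has all its order nodes in $Y$. Closed order nodes have price $\infty$. Every other price is an integer in $[0,U]$. For fixed setups, it is optimal to send each demand along a shortest path. Hence (1) is equivalent to minimizing

$$
\operatorname{cost}(Y)=f(Y)+\sum_{v\in V}d_v\pi_Y(v),
$$

where $0\cdot\infty=0$. Finally, let $b_i=\max_t f^i_t$.

## 2. Dynamic Programming Recursion

### 2.1. Chains

Number the arcs and give arc $j$ the secondary weight $2^j$. Whenever two paths tie, we prefer the one with smaller secondary weight. This defines a unique shortest path $P(u,v)$ whenever $v$ is reachable from $u$. We call these paths *canonical*. Subpaths of canonical paths are canonical.

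A *chain* consists of a canonical path $P(p,q)$ between order nodes, possibly with $p=q$, and a *start price* $\lambda\ge0$. It has one order node in each echelon from that of $p$ to that of $q$. Its setup cost is the sum of the setup costs of these nodes. For each of its order nodes $z$, the chain *offers*

- the price $\lambda+\delta(p,z)$ to $z$, and
- the price $\lambda+\delta(p,z)+\delta(z,v)$ to every stock node $v$ in the echelon of $z$.

Its other offers are $\infty$. For a set $\mathcal C$ of chains, let $o_{\mathcal C}(v)$ be the least offer to $v$, and let $f(\mathcal C)$ be the sum of the setup costs of its members.

If $p$ is not in echelon 1, the stock node above $p$ is the *inlet* of the chain. The chain is *fed by* $\mathcal C$ if it starts in echelon 1, or if $\mathcal C$ offers at most $\lambda$ to its inlet.

**Lemma 1.** *Suppose that every chain in $\mathcal C$ is fed by $\mathcal C$, and let $Y$ be the set of their order nodes. Then $\pi_Y(v)\le o_{\mathcal C}(v)$ for all $v$.*

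**Proof.** We show that each chain's offers are upper bounds on $\pi_Y$, by induction on the echelon $i$ of its first node $p$. If $i=1$, then $\pi_Y(p)=0\le\lambda$. If $i>1$, the feeding chain has an order node in echelon $i-1$, so it starts in an earlier echelon. By induction, $\pi_Y(p)\le\lambda$ again. Every finite offer equals $\lambda$ plus the length of a path from $p$ whose order nodes lie in $Y$. □

### 2.2. The Recursion

Let $H$ be the undirected $2m\times n$ grid graph on $V$. It has horizontal edges in the order rows as well as in the stock rows. Adjacency and connectivity refer to this grid. A *piece* is the node set of a canonical path, or a set of consecutive nodes in an order row. Every piece is connected.

Fix an integer *width* $w$ and a finite set $\Lambda$ of allowed start prices. A *region* is a component of the graph obtained from $H$ by deleting at most $w$ pieces. In particular, $V$ is a region.

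A *state* is a triple $(R,\mathcal L,\mathcal N)$. Here $R$ is a region, $\mathcal L$ is a set of at most $w$ chains that have been paid for, and $\mathcal N\subseteq\mathcal L$ contains the chains that must still be fed. A *move* from this state consists of

- a nonempty set $S\subseteq R$ that is a union of at most $w$ pieces, such that every component of $R\setminus S$ is a region;
- a set $\mathcal A$ of at most $w$ new chains; and
- a set $\mathcal N'\subseteq\mathcal N\cup\mathcal A$ of chains with inlets in $R\setminus S$, such that all other chains of $\mathcal N\cup\mathcal A$ are fed by $\mathcal L\cup\mathcal A$.

For a component $R'$ of $R\setminus S$, let $\mathcal N'[R']$ be the set of chains in $\mathcal N'$ with inlets in $R'$. Define

$$
G(R,\mathcal L,\mathcal N)=\min_{(S,\mathcal A,\mathcal N')}\Big\{f(\mathcal A)+\sum_{v\in S}d_v\,o_{\mathcal L\cup\mathcal A}(v)+\sum_{R'}\ \min_{\mathcal L'}G\big(R',\mathcal L',\mathcal N'[R']\big)\Big\}.
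\tag{2}
$$

The last sum runs over the components of $R\setminus S$. The inner minimum is over sets $\mathcal L'$ with $\mathcal N'[R']\subseteq\mathcal L'\subseteq\mathcal L\cup\mathcal A$ and $|\mathcal L'|\le w$. An empty minimum equals $\infty$.

A *derivation* is a complete tree of choices in (2), rooted at $(V,\emptyset,\emptyset)$. Its *value* is the sum, over its moves, of the first two terms in (2).

**Proposition 2.** *Recursion (2) can be evaluated with $(2mn|\Lambda|)^{O(w)}$ arithmetic operations. If $G(V,\emptyset,\emptyset)$ is finite, the evaluation yields a plan of cost at most $G(V,\emptyset,\emptyset)$.*

**Proof.** There are $O(m^2n^2)$ pieces and $O(m^2n^2|\Lambda|)$ chains. This gives the stated bound on the numbers of states and moves. Because $S\neq\emptyset$, the states can be evaluated in increasing order of $|R|$.

Take a derivation of minimum value, and let $\mathcal C$ be the union of its sets $\mathcal A$. Every set $\mathcal L$ in the derivation is contained in $\mathcal C$. A chain that is not fed in a move is passed to a state with a strictly smaller region, so it is eventually fed. The sets $S$ partition $V$. By Lemma 1, the order nodes of $\mathcal C$ form a plan whose cost is at most the value of the derivation. □

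## 3. Near-Optimal Derivations of Bounded Width

The next theorem holds for all instances of (1). Its width does not depend on $m$, $n$, or the costs.

**Theorem 3.** *Let $Y$ be a plan and $K\ge1$ an integer. For $w=272(34K+207)$ and $\Lambda=[0,2U]$, there is a derivation of value at most*

$$
\operatorname{cost}(Y)+\frac{138}{K}\sum_{i=1}^m b_i|Y_i|.
$$

Throughout this section, $Y$ and $K$ are fixed, and $\pi=\pi_Y$.

Extend the grid $H$ by one row above it and one column on each side. The added nodes form a connected set, the *frame*, and carry no arcs. We cover $V$ step by step with disjoint connected sets called *walls*. The frame counts as the first wall. The components of the uncovered part of $V$ are called *cells*. Each step works in one cell and preserves the following properties.

- **(I1)** The union of the walls is connected.
- **(I2)** Each wall other than the frame is a union of at most 171 pieces. It has a *list* of at most $34K+207$ chains, which offers at most $\pi(v)$ to every node $v$ of the wall.
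- **(I3)** Each cell is adjacent to at most 272 walls.

These properties hold initially, when $V$ is the only cell. In §§3.1–3.4, we assume them and describe one step in a cell $R$. Note that every node outside $R$ that is adjacent to $R$ lies in a wall.

### 3.1. Routes

Let $B_i=b_1+\dots+b_i$, and let $\Delta\in\{1,2,4,\dots\}$ be a *scale*. Echelon $i$ is a *cut echelon* if $i=1$ or if the real interval $(B_{i-1},B_i]$ contains a multiple of $\Delta$. The order nodes of a cut echelon are *cut nodes*. A *band* consists of a cut echelon and all following echelons before the next cut echelon. The definition gives

$$
\sum_{j\text{ noncut in a given band}} b_j\le\Delta-1,
\qquad\quad
\sum_{j=i}^{i'}b_j\ge\Delta\quad\text{for cut echelons } i<i'.
\tag{3}
$$

A *source* is a node $\sigma\in V$ with $\pi(\sigma)<\infty$ that is either a cut node in $R$, or a node outside $R$ that is adjacent to $R$.

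Let $v\in R$ be a node that is not a cut node. Among all directed paths to $v$ from sources $\sigma$ in the band of $v$, the *route* $Q(v)$ is the one that minimizes $\pi(\sigma)$ plus the path length. Ties are broken by secondary weight. A route may use closed order nodes, and it may leave $R$ and return.

**Lemma 4.** *The route $Q(v)$ exists and is canonical. Let $\sigma$ be its source. If $u\in R$ lies on $Q(v)$ and $u\neq\sigma$, then $Q(u)$ is the part of $Q(v)$ that ends at $u$, and*

$$
\pi(\sigma)+\delta(\sigma,u)\le\pi(u).
\tag{4}
$$

**Proof.** Suppose first that $\pi(v)<\infty$. Follow a path that attains $\pi(v)$ backward until it first reaches a cut node or a node outside $R$. This node $\sigma'$ is a source in the band of $v$. Moreover, $\pi(\sigma')$ plus the length of the remaining path equals $\pi(v)$. Thus $Q(v)$ exists, and (4) holds for $u=v$.

If $\pi(v)=\infty$, then $v$ is a closed order node, and the stock node above it is in the same band. That node is either a source or covered by the first case. Thus $Q(v)$ exists, and (4) is trivial for $u=v$.

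By minimality, $Q(v)=P(\sigma,v)$. Only the first node of a route can be a cut node, so $Q(u)$ is defined. If it differed from the part of $Q(v)$ that ends at $u$, substituting it and removing cycles would improve $Q(v)$. The first two paragraphs, applied to $u$, now give (4). □

Inequality (4) says that a route can supply each of its nodes in $R$ at no more than that node's price under $Y$.

Define the *parent* of $v\in R$ to be the node above $v$ if $v$ is a cut node, and the predecessor of $v$ on $Q(v)$ otherwise. By Lemma 4, following parents from a noncut node retraces its route, until we leave $R$ or reach a cut node.

The *trace* of a cut node $v$ is $\{v\}$. The trace of any other $v\in R$ is the union of the longest initial subpath and the longest final subpath of $Q(v)$ that lie in $R$. The initial subpath is empty if the source is outside $R$. A trace consists of at most two pieces.

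### 3.2. Tethers

A *segment* is a maximal set of consecutive uncovered nodes in an order row. Each segment lies in one cell. An order node of $R$ is *left-near* if its segment has fewer than $K$ open nodes strictly to its left. *Right-near* is defined symmetrically. A node is *near* if it is left-near or right-near.

A *deep path* at scale $\Delta$ is a path in $R$ that starts at a cut node, follows parents to a cut node of the preceding band, and contains no near node. For $\Delta>B_m$ there is only one band, so there is no deep path.

Give each node of $R$ a pointer. Left-near nodes point to their left neighbors. Other near nodes point to their right neighbors. All remaining nodes point to their parents.

**Lemma 5.** *Suppose that $R$ has no deep path at scale $\Delta$. Then the pointers lead from every $v\in R$ to a wall. The nodes of $R$ visited on the way, called the* tether *of $v$, are covered by*

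1. *the traces of at most two nodes of the tether, its* lead nodes, *one of which is $v$; and*
2. *at most one horizontal part of the tether, its* fence, *which lies in an order row and has at most $K$ open nodes.*

**Proof.** The pointers follow parents until they leave $R$ or reach a near node. If this part of the tether met three bands, it would contain a deep path. Hence it meets at most two. Take its first node in each band as a lead node. By Lemma 4, its portion in each band lies in the trace of the corresponding lead node.

The left neighbor of a left-near node is left-near or lies outside $R$. If a node is right-near and not left-near, then its right neighbor has the same two properties or lies outside $R$. From a near node, the pointers therefore run in one direction to the end of the segment. They visit at most $K$ open nodes. □

### 3.3. Separation

We use the following theorem of Lipton and Tarjan (1979), in the form given by Thorup (2004, Lemma 2.3); see also Friggstad and Mousavi (2023, Theorem 3). *In a planar graph with nonnegative node weights and a rooted spanning tree, there are three tree paths from the root whose deletion leaves components with at most half of the total weight each.*

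**Lemma 6.** *Under the hypothesis of Lemma 5, there are at most 33 tethers such that every connected subset of $R$ that avoids them is adjacent to at most 101 of the current walls.*

**Proof.** By (I1), and because every cell is adjacent to a wall, the complement of $R$ in the extended grid is connected. The edges leaving $R$ thus form a minimal cut. By planar duality, a simple closed curve crosses exactly these edges, once each, and separates $R$ from its complement.

List these edges in their order along the curve, and label each with the wall that contains its outer end. Distinct walls are disjoint connected sets on the same side of the curve. Hence no two labels $a\ne a'$ occur in the order $a,a',a,a'$. A sequence on $k$ symbols with this property has at most $2k-1$ maximal runs of equal symbols (Davenport and Schinzel 1965). By (I3), there are fewer than 544 runs.

Form a planar graph from $H[R]$ as follows. For each run, place a node on the other side of the curve and join it to the inner ends of the edges in that run. Then join a root to all run nodes. The root edges and the pointers form a spanning tree, where a pointer that leaves $R$ is redirected to the corresponding run node. A tree path from the root contains at most one run node, and its part in $R$, if nonempty, is a tether. Give each run node weight one and every other node weight zero.

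Apply the theorem once. At most three components have more than a quarter of the weight. For each of them, apply the theorem again to the whole graph, with the weights restricted to that component. Do the same for the at most seven components that then have more than an eighth of the weight. In total, we delete at most $3(1+3+7)=33$ tree paths, and each remaining component has at most $544/8=68$ run nodes.

A connected subset of $R$ that avoids the deleted tethers lies in one component. It is adjacent to at most 68 remaining run nodes and at most 33 deleted ones. □

### 3.4. One Step of the Construction

Let $\Delta$ be the *smallest* scale at which $R$ has no deep path. Scales are chosen independently in different steps and need not decrease.

If $\Delta>1$, choose a deep path at scale $\Delta/2$. Let $v_0$ be its first, that is, lowest, node. By Lemma 4, its other nodes form a complete route $W\subseteq R$ at scale $\Delta/2$. If $\Delta=1$, let $v_0$ be any node of $R$ and let $W=\emptyset$.

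At scale $\Delta$, take the tether of $v_0$ and the tethers given by Lemma 6. Let $S$ be the union of $W$, the fences of these at most 34 tethers, and the traces of their lead nodes. Then $S$ contains the tethers and, if $\Delta>1$, the chosen deep path. It is a nonempty union of at most $34\cdot5+1=171$ pieces. The components of $S$ become new walls.

The *selected routes* are the routes of the noncut lead nodes, together with $W$ if $\Delta>1$. There are at most 69 of them. We form a set $\mathcal A$ of chains of two types.

- **Gates.** Consider each open node $p\in S$ that lies on one of the fences, is both a lead node and a cut node, or is the source of a selected route. Take the one-node chain at $p$ with start price $\pi(p)$. There are at most $34K+69$ gates.
- **Express chains.** Consider each selected route, with source $\sigma$, that has order nodes after $\sigma$. Let $p$ and $q$ be the first and last of these nodes. Take the chain $P(p,q)$ with start price $\pi(\sigma)+\delta(\sigma,p)$.

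All these start prices lie in $[0,2U]$.

For each selected route $Q$ with source $\sigma$, we also choose a chain $\beta(Q)$ that offers at most $\pi(\sigma)$ to $\sigma$. If $\sigma\in R$, then $\sigma\in S$ by the definitions of the trace and of $W$, and we choose its gate. Otherwise, $\sigma$ lies in an old wall adjacent to $R$, and we choose a chain from that wall's list. Every new wall receives the same list, consisting of $\mathcal A$ and the chains $\beta(Q)$.

**Lemma 7.** *The step preserves (I1)–(I3). Moreover, $\beta(Q)$ feeds the express chain of $Q$, if there is one.*

**Proof.** *(I1).* Each tether is connected and adjacent to an old wall. The final subpath of a trace contains a node of a tether. A nonempty initial subpath is either the whole route or is followed by a node of an old wall. Finally, $W$ is empty or adjacent to $v_0$.

*(I2).* Each new wall is a union of some of the pieces of $S$. The new list has at most $34K+69+69+69$ chains. It remains to check the offers.

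Let $Q$ be a selected route with source $\sigma$. By the triangle inequality, $\beta(Q)$ offers at most $\pi(\sigma)+\delta(\sigma,u)$ to every stock node $u$ in the echelon of $\sigma$. These nodes include the inlet of the express chain, so that chain is fed. The express chain offers $\pi(\sigma)+\delta(\sigma,u)$ to each node $u$ of $Q$ in a later echelon. By (4), the list therefore offers at most $\pi(u)$ to every $u\in Q\cap R$.

Every other node of $S$ is a fence node or a lead node that is a cut node. If it is open, it has a gate. If it is closed, its price is $\infty$ and there is nothing to check.

*(I3).* By Lemma 6, each component of $R\setminus S$ is adjacent to at most 101 old walls. There are at most 171 new walls. No other cell is adjacent to $S$. □

### 3.5. Proof of Theorem 3

Repeat the step until $V$ is covered. We first show that the steps form a derivation, and then bound its value.

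*The derivation.* For a cell $R$, let $\mathcal L(R)$ be the union of the lists of the adjacent walls, where the frame has an empty list. Let $\mathcal N(R)$ be the set of gates created so far whose inlets lie in $R$. The node of such a gate is adjacent to $R$, so $\mathcal N(R)\subseteq\mathcal L(R)$. By (I2) and (I3), we have $|\mathcal L(R)|\le w$. Also, $R$ is a component of $H$ after the deletion of at most $272\cdot171\le w$ pieces. Thus $(R,\mathcal L(R),\mathcal N(R))$ is a state.

For the step in $R$, use the sets $S$ and $\mathcal A$ of §3.4. Let $\mathcal N'$ consist of the gates in $\mathcal N(R)\cup\mathcal A$ with inlets in $R\setminus S$. We check that the other chains of $\mathcal N(R)\cup\mathcal A$ are fed by $\mathcal L(R)\cup\mathcal A$.

Express chains are fed by Lemma 7, and gates in echelon 1 are fed by definition. Any remaining gate, at a node $p$, has its inlet $u$ in $S$ or in an old wall adjacent to $R$. By (I2), $u$ is offered at most $\pi(u)=\pi(p)$, so this gate is fed as well.

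For each component $R'$ of $R\setminus S$, we have $\mathcal N(R')=\mathcal N'[R']$ and $\mathcal L(R')\subseteq\mathcal L(R)\cup\mathcal A$. Hence the steps form a derivation.

*Its value.* By (I2), the demand terms sum to at most $\sum_v d_v\pi(v)$. Each node is covered once, so the gates cost at most $f(Y)$ in total. An express chain has at most one order node in each noncut echelon of one band, and no others. By (3), the express chains of a step at scale $\Delta$ cost at most $69(\Delta-1)$. In particular, they cost nothing if $\Delta=1$.

To bound the sum of the other scales, define

$$
\Phi=\sum_{i=1}^m b_i\sum_{I\text{ a segment in echelon } i}\max\{|I\cap Y|-K,\,0\}.
$$

Initially $\Phi\le\sum_i b_i|Y_i|$. The potential is nonnegative, and covering a node never increases it.

Suppose that we cover an order node of echelon $i$ that is not near. Its segment, with $k$ open nodes, splits into two segments with $k_1\ge K$ and $k_2\ge K$ open nodes, where $k_1+k_2\le k$. Thus $\Phi$ decreases by

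$$
b_i\big[(k-K)-(k_1-K)-(k_2-K)\big]\ge b_iK .
$$

A step at scale $\Delta>1$ covers a deep path at scale $\Delta/2$. This path has exactly one order node in each echelon from one cut echelon to the next, both included, and none of these nodes is near. Regard these nodes as covered first. By (3), the step decreases $\Phi$ by at least $K\Delta/2$.

The scales greater than one therefore sum to at most $(2/K)\sum_i b_i|Y_i|$. Consequently, all express chains together cost at most $(138/K)\sum_i b_i|Y_i|$. □

## 4. The Approximation Scheme

The set $[0,2U]$ may be exponentially large, so it remains to round the start prices. Recall that $L$ is the length of the input.

**Theorem 8.** *For every instance of (1) and every $\varepsilon\in(0,1]$, one can compute in time $(L/\varepsilon)^{O(1/\varepsilon)}$ a plan $\hat Y$ such that, for every plan $Y$,*

$$
\operatorname{cost}(\hat Y)\le f(Y)+(1+\varepsilon)\sum_{v\in V}d_v\pi_Y(v)+\varepsilon\sum_{i=1}^m|Y_i|\max_t f^i_t .
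\tag{5}
$$

**Proof.** We may assume that $1/\varepsilon$ is an integer. Let $K=138/\varepsilon$, and let $w$ be as in Theorem 3. Put $\theta=1+\varepsilon/(2m)$ and

$$
\Lambda=\{0\}\cup\big\{\theta^j: 0\le j\le m+\lceil\log_\theta(2U+1)\rceil\big\}.
$$

Then $w=O(1/\varepsilon)$, and $\Lambda$ has $O(mL/\varepsilon)$ elements, each of encoding length polynomial in $L/\varepsilon$. Let $\hat Y$ be the plan given by Proposition 2. The running time is as claimed.

Fix $Y$ and take the derivation of Theorem 3. If a chain starts in echelon $i$ with price $\lambda$, replace $\lambda$ by the least $\hat\lambda\in\Lambda$ with $\hat\lambda\ge\theta^{i-1}\lambda$. Because $\lambda$ is an integer in $[0,2U]$, this element exists and satisfies $\hat\lambda\le\theta^i\lambda$. Hence every offer to a node of echelon $j$ grows by a factor of at most $\theta^j$.

Suppose that a chain starting in echelon $i>1$ was fed before rounding. Its inlet is in echelon $i-1$, so the new offer to the inlet is at most $\theta^{i-1}\lambda\le\hat\lambda$. The chain is still fed, and we obtain a derivation with start prices in $\Lambda$. Its setup costs have not increased. Its demand terms have grown by a factor of at most $\theta^m\le e^{\varepsilon/2}\le1+\varepsilon$. The bounds in §3.5 and Proposition 2 now give (5). □

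To prohibit some of the variables $x,s,r$ in a feasible instance, let $Z$ be the sum of all setup costs plus $D$ times the total length of the allowed arcs. Give the prohibited arcs length $(n+2)Z+1$. This does not change the optimal value, which is at most $Z$. For an optimal $Y$, the right-hand side of (5) is at most $(n+2)Z$. Thus $\hat Y$ sends no demand along a prohibited arc.

**Theorem 9.** *Suppose that $f^i_t\le\rho f^i_{t'}$ for all $i,t,t'$, where $\rho\ge1$. For every $\varepsilon\in(0,1]$, a solution of $m$-ULS, with or without backlogging, of cost at most $1+\varepsilon$ times the optimum can be found in time $(L\rho/\varepsilon)^{O(\rho/\varepsilon)}$. In particular, for each fixed $\rho$ there is a polynomial-time approximation scheme with both $m$ and $n$ part of the input.*

**Proof.** The assumption gives $\sum_i b_i|Y_i|\le\rho f(Y)$ for every plan $Y$. Apply Theorem 8 with $\varepsilon/\rho$ in place of $\varepsilon$, and let $Y$ be optimal. □

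## 5. Complexity with Unit Setup Costs

We now show that the assumption of Theorem 9 does not make exact optimization easy.

In the rectilinear Steiner arborescence problem, we are given points in $\mathbb Z_+^2$. We seek a shortest network that connects the origin to every point by a path that moves only right and up. The problem is strongly NP-hard (Shi and Su 2005). It has an optimal solution on the horizontal and vertical lines through the given points and the origin (Rao et al. 1992). We may therefore assume that the coordinates are polynomially bounded, and that the objective is the number of unit lattice arcs used.

**Proposition 10.** *Problem $m$-ULS is strongly NP-hard even if every setup cost is 1, every demand is 0 or 1, and backlogging is not allowed. Unless P = NP, this case has no fully polynomial-time approximation scheme.*

**Proof.** Let $N$ be the largest coordinate sum of a given point. Use $m=2N+1$ echelons and $n=2N+2$ periods. Associate each lattice point $(\alpha,\gamma)$ with $\alpha+\gamma\le N$ with echelon $2(\alpha+\gamma)+1$ and period $2\alpha+1$. Place one unit of demand there if the point is given. Allow the following operations at zero unit cost.

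- In an odd echelon, order in a period associated with a lattice point, or carry stock from an odd period to the next.
- In an even echelon, order in any period, or carry stock from an even period to the next.

All other operations have unit cost $mn+1$. Opening every order serves all demands at cost $mn$, so an optimal solution uses only the operations listed.

Consider flow ordered at the position of $(\alpha,\gamma)$. It can reach the next odd echelon in exactly two ways. Through the order in period $2\alpha+1$ of the intervening even echelon, it reaches the position of $(\alpha,\gamma+1)$. Through the order in period $2\alpha+2$, it reaches the position of $(\alpha+1,\gamma)$. Thus lattice points and lattice arcs correspond to distinct orders.

An arborescence with $k$ arcs has $k+1$ points and gives a plan of cost $2k+1$. Conversely, the flow paths of an optimal plan contain an arborescence that reaches the given points. If it has $k$ arcs, the plan has at least $2k+1$ setups. Hence the optimal cost is $2k^*+1$, where $k^*$ is the optimal arborescence length.

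All data and the optimal value are polynomially bounded integers, which proves both claims. □

## 6. Conclusions

For each fixed bound on the variation of setup costs within an echelon, the approximability of $m$-ULS is now determined. There is a polynomial-time approximation scheme for any number of echelons, and there is no fully polynomial one unless P = NP. The scheme places no condition on the nonnegative demands or unit costs. The constant in its exponent is large, so it is a complexity result and not a practical substitute for branch-and-cut.

Two questions remain open here. The first is whether there is a polynomial-time approximation scheme for unrestricted setup costs, for which we prove only the additive bound (5). Our argument pays for an extra setup with other setups of the same echelon, and these may be much cheaper when $\rho$ is unbounded. The second is polyhedral. Recursion (2) depends on the unit costs through its canonical paths. We do not know whether the same guarantee can be attained by a polynomial-size linear relaxation whose constraints are independent of the costs.
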